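# ALIGNMENT AND STATIONARITY IN THE SIMPLICIAL CONTINUATION DIRECT SEARCH METHOD: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Dreisigmeyer's theorem that every cluster point of the quasi-minimal iterates of the simplicial continuation direct search method is stationary. The method's alignment test, as printed, takes the determinant of a non-square matrix. We evaluate it in coordinates normal to the face containing the current point, which matches the stated purpose of alignment. The theorem then follows from one centroid identity and the mean value theorem, for a $\mathcal C^1$ objective on a closed regular $\mathcal C^1$ level set. If the determinant is instead read as a Gram volume, an explicit example shows that the theorem is false.

**Key words:** Direct search methods, simplicial continuation, equality constraints, stationary points

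**AMS subject classifications:** 90C56, 65K05

## 1 Introduction

Consider the problem

$$\min_{\mathbf x\in\mathbb R^{N+K}} \qquad f(\mathbf x) \tag{1.1a}$$

$$\text{subject to:}\qquad \mathbf g(\mathbf x)=\mathbf 0, \tag{1.1b}$$

with a real-valued objective and $N$ equality constraints. Write $\mathcal M$ for the feasible set. A point $z\in\mathcal M$ is *stationary* if $\nabla f(z)$ is orthogonal to the tangent plane $\mathcal T_z\mathcal M=\ker\nabla\mathbf g(z)$.

Lewis and Torczon [6] treat (1.1) without derivatives by running a pattern search on an augmented Lagrangian. Dreisigmeyer [3] proposed sampling $\mathcal M$ itself, at $2K$ points found on the faces of two simplices, following the continuation method of Allgower and Schmidt [1]. His main result [3, Theorem 5.2] says that every cluster point of the quasi-minimal iterates, those at which the search fails, is stationary.

The only earlier argument for this result that we know of is the one in [3]. It combines two second-order expansions of $f$, a two-sided comparison of the step lengths, and the convergence of secant planes to the tangent plane. The expansion on the second simplex and the comparison of lengths are asserted there without proof, and the shrinking of the steps is left implicit. Kungurtsev, Rinaldi and Zeffiro [5] later gave a concise analysis of direct search on manifolds using retractions (see also the survey [4]). They assume directions that uniformly positively span the tangent plane. For the simplicial method, positive spanning is the main thing that has to be proved.

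The proof below needs no remainder estimates and never compares the longest step with the shortest. Its main idea is to project along the face shared by the two simplices. After this projection, paired steps point in *exactly* opposite directions, however $\mathcal M$ curves, and this relation passes to the limit. The surrounding argument, which takes limits of difference quotients over quasi-minimal frames, follows Coope and Price [2]. No result from these papers is used. Our assumptions are:

**AS1:** $\mathcal M$ is closed, and $f$ and $\mathbf g$ are $\mathcal C^1$ near $\mathcal M$.

**AS2:** $\nabla\mathbf g$ has rank $N$ on $\mathcal M$.

Both follow from the assumptions of [3], where the functions are $\mathcal C^2$ and $\mathcal M$ is compact.

One point in the statement has to be settled first. The alignment test [3, (4.2)] bounds the determinant of an $(N+K)$-by-$K$ matrix, which is undefined. The stated aim of alignment is to make the shared face roughly normal to $\mathcal M$, so we take the determinant in the $K$ coordinates normal to that face. With this reading we prove the whole theorem. The other natural reading, the volume spanned by the columns, gives a weaker test under which the theorem is false. A reader who prefers that reading should regard our theorem as a corrected statement.

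Section 2 recalls the method, and section 3 contains the entire proof. Section 4, which the proof does not need, deals with the weaker test. Section 5 is a brief discussion.

## 2 The general procedure

Label a point $v$ by the number of nonnegative entries of $\mathbf g(v)$. An $N$-simplex is *completely labeled* when its vertices carry all the labels $0,\dots,N$. The method maintains an $(N+K)$-simplex

$$\sigma=[v_0,\dots,v_N,u_1,\dots,u_K],$$

a completely labeled face $\tau=[v_0,\dots,v_N]$, and a point $x\in\tau\cap\mathcal M$. Let $b$ be the barycenter of $\tau$ and put

$$u_i^\pm=b\pm(u_i-b). \tag{2.1}$$

The *opposing simplex* is $\varsigma=[v_0,\dots,v_N,u_1^-,\dots,u_K^-]$.

Substituting $u_i^\pm$ for the vertex of $\tau$ with the same label gives another completely labeled face, of $\sigma$ for the plus sign and of $\varsigma$ for the minus sign. The method finds a point $p_i^\pm\in\mathcal M$ on this face. These $2K$ points are the *frame* around $x$.

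Suppose $x=b$. Each new face omits a vertex of $\tau$, so it does not contain $x$. We can therefore define

$$w_i^\pm=\frac{p_i^\pm-x}{\|p_i^\pm-x\|},\qquad W=[w_1^+,\dots,w_K^+].$$

Let $P$ be a $K$-by-$(N+K)$ matrix whose rows are orthonormal and orthogonal to the edges of $\tau$.

**Definition 2.1 (Aligned)** *Fix $d^*>0$. The simplex $\sigma$ is aligned if $x=b$, the face $\tau$ is completely labeled, and*

$$|\det(PW)|\ \ge\ d^*. \tag{2.2}$$

The left side does not depend on the choice of $P$. To *contract* a simplex is to scale it by $1/2$ about $x$. To *align* it is to translate it so that $b=x$, and then to rotate it about $x$ and contract it as needed until it is aligned.

**Algorithm 2.2 ([3, Algorithm 4.2], without the stopping test)**

**Step 0:** *Fix $\epsilon>0$ and $0<\beta<1$. Start from a simplex $\sigma=\sigma_0$, with $\tau$ and $x$ as above.*

**Step 1:** *Align $\sigma$ and compute the frame. Let $\delta$ be the least distance from $x$ to a frame point, and let $y$ be a frame point with the least value of $f$.*

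**Step 2:** *If $f(y)<f(x)-\epsilon\delta^{1+\beta}$, replace $x$ by $y$, replace $\tau$ by the face on which $y$ was found, and replace $\sigma$ by whichever of $\sigma,\varsigma$ supplied that face. Return to Step 1.*

**Step 3:** *Otherwise record $x$ as the next quasi-minimal iterate. Replace $\sigma$ by the contraction of the simplex with which this iteration began. Return to Step 1.*

As in [3], the analysis concerns runs in which these steps can be carried out, so that each alignment terminates and the frame points exist. The frame points need not be unique.

Denote the quasi-minimal iterates by $x_0,x_1,\dots$. A subscript $m$ on a frame point, direction, vertex or matrix refers to the iteration that records $x_m$. Since Step 2 fails at that iteration and $\delta$ is the least step length,

$$f(p_{i,m}^\pm)-f(x_m)\ \ge\ -\epsilon\,\|p_{i,m}^\pm-x_m\|^{1+\beta}. \tag{2.3}$$

## 3 Convergence analysis and practical considerations

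We first check that the frames shrink. Passing to the opposing simplex can increase the diameter, so we measure size differently. Let $\rho(\sigma)^2$ be the sum of the squared edge lengths of $\sigma$.

**Lemma 3.1** *For all $i$ and $m$, $\ \|p_{i,m}^\pm-x_m\|\le 2^{-m}\rho(\sigma_0)$.*

PROOF. Place the origin at $b$, so that $\sum_j v_j=0$ and $u_i^-=-u_i$. The classical centroid identity

$$\sum_{j=0}^N\|u-v_j\|^2=(N+1)\|u\|^2+\sum_{j=0}^N\|v_j\|^2$$

shows that the left side is even in $u$. The edges among the $v_j$ and the edges among the $u_i$ keep their lengths under the reflection. Hence $\rho(\varsigma)=\rho(\sigma)$.

Translations and rotations also preserve $\rho$, and a contraction halves it. So no step increases $\rho$, and it has been halved at least $m$ times before $x_m$ is recorded. Each frame point lies with $x_m$ in $\sigma$ or in $\varsigma$, and both have diameter at most $\rho(\sigma)$. □

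**Theorem 3.2** *Assume **AS1** and **AS2**, and run Algorithm 2.2 with the alignment test (2.2). Then every cluster point $z$ of the quasi-minimal iterates is a stationary point of $f$ on $\mathcal M$.*

PROOF. We have $z\in\mathcal M$, and $\mathcal T=\ker\nabla\mathbf g(z)$ has dimension $K$. The matrices $P_m$ and the unit vectors $w_{i,m}^\pm$ are bounded, so along a subsequence

$$x_m\to z,\qquad P_m\to P,\qquad w_{i,m}^\pm\to w_i^\pm\quad(i=1,\dots,K).$$

By Lemma 3.1 and the mean value theorem, every real function $\varphi$ that is $\mathcal C^1$ near $z$ satisfies

$$\frac{\varphi(p_{i,m}^\pm)-\varphi(x_m)}{\|p_{i,m}^\pm-x_m\|}\ \longrightarrow\ \nabla\varphi(z)\cdot w_i^\pm .$$

Apply this to the components of $\mathbf g$, which vanish at both points, and to $f$, using (2.3). This gives

$$w_i^\pm\in\mathcal T\qquad\text{and}\qquad\nabla f(z)\cdot w_i^\pm\ge0. \tag{3.1}$$

By the limit of (2.2), the vectors $Pw_1^+,\dots,Pw_K^+$ are linearly independent. Since $\dim\mathcal T=K$,

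$$w_1^+,\dots,w_K^+\text{ is a basis of }\mathcal T,\text{ and }P\text{ is injective on }\mathcal T. \tag{3.2}$$

Now $p_{i,m}^\pm$ is a convex combination of $u_{i,m}^\pm$ and the $v_{j,m}$, and $P_m(v_{j,m}-x_m)=0$. By (2.1) with $b=x_m$, the vector $P_mw_{i,m}^\pm$ is therefore a nonnegative multiple of $\pm P_m(u_{i,m}-x_m)$. It follows that

$$P_m\Big(\|P_mw_{i,m}^-\|\,w_{i,m}^+ +\|P_mw_{i,m}^+\|\,w_{i,m}^-\Big)=0 .$$

The limit of the vector in parentheses lies in $\mathcal T$ and in $\ker P$. So, by (3.2),

$$\|Pw_i^-\|\,w_i^+ +\|Pw_i^+\|\,w_i^-=0 .$$

The $w_i^\pm$ are unit vectors in $\mathcal T$, so both coefficients are positive and $w_i^-=-w_i^+$. Then (3.1) gives $\nabla f(z)\cdot w_i^+=0$ for every $i$. Thus $\nabla f(z)$ is orthogonal to a basis of $\mathcal T$. □

A finite sequence has no cluster points, so the proof does not require knowing that there are infinitely many quasi-minimal iterates. That is a separate statement, quoted from [2] as [3, Theorem 5.1], and we neither use nor reprove it.

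The practical variants suggested in [3] are covered as well. One variant postpones alignment and the computation of exactly feasible points, using them only when $\delta$ is below a fixed threshold. Lemma 3.1 needs only that $x\in\tau$ and that the frame lies in $\sigma\cup\varsigma$. So all but finitely many quasi-minimal iterations fall below the threshold, and the proof is unchanged.

Another variant adds a `SEARCH` step, which leaves (2.3) intact. The simplex attached to an accepted `SEARCH` point is not specified in [3], and the proof applies to any choice that does not increase $\rho$.

## 4 The alignment test

The other reading of [3, (4.2)] is the *volume test*

$$\sqrt{\det(W^TW)}\ \ge\ d^*. \tag{4.1}$$

Orthogonal projection does not increase volume, so (2.2) implies (4.1). The two left sides agree when $\tau$ is orthogonal to the columns of $W$, which is the position that the rotation in [3, (4.3)] aims for. However, (4.1) can hold while $\tau$ is tangent to $\mathcal M$. Tangency in the limit is the only obstruction to stationarity.

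**Corollary 4.1** *Assume **AS1** and **AS2**, and run Algorithm 2.2 with (4.1) in place of (2.2). Suppose that $x_m\to z$ and $P_m\to P$ along a subsequence, with $\ker P\cap\mathcal T_z\mathcal M=\{0\}$. Then $z$ is stationary.*

PROOF. The proof of Theorem 3.2 uses (2.2) only to obtain (3.2). The first half of (3.2) now follows from the limit of (4.1), and the second half is assumed. □

The condition on $\ker P$ cannot be dropped, even for $\mathcal C^2$ functions and compact $\mathcal M$. As in McKinnon's examples for the Nelder–Mead method [7], the simplices below contract forever about a nonstationary point.

**Theorem 4.2** *Let $N=1$, $K=2$ and $0<d^*<1$. In coordinates $(\xi_1,\xi_2,\xi_3)$, put*

$$f=\xi_2+\xi_1^2,\qquad g=\big(\xi_1^7+\xi_1^8\big)+\big(\xi_2^8+\min(\xi_2,0)^3\big)+\big(\xi_3+\xi_3^2\big).$$

*These functions are $\mathcal C^2$, the set $\mathcal M$ is compact, and $\nabla g\neq0$ near $\mathcal M$. For a suitable start and any $\epsilon$ and $\beta$, Algorithm 2.2 with the volume test records the origin as quasi-minimal at every iteration. The origin is not stationary.*

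PROOF. Both functions are $\mathcal C^2$. Each of the three summands of $g$ tends to $+\infty$ at both ends of its axis, so $\mathcal M$ is compact. The first two summands have only nonpositive critical values, and the third has only the critical value $-1/4$. Hence $\nabla g\ne0$ wherever $g>-1/4$. Since $\nabla g(0)=\mathbf e_3$ and $\nabla f(0)=\mathbf e_2$, the origin is not stationary.

For $0<h\le1/2$ take

$$\sigma(h)=[-h\mathbf e_1,\,h\mathbf e_1,\,h\mathbf e_2,\,h\mathbf e_3],\qquad \tau=[-h\mathbf e_1,\,h\mathbf e_1],\qquad x=b=0.$$

On $[-1/2,1/2]^3$, the function $g$ is strictly increasing in each coordinate. So $-h\mathbf e_i$ has label $0$, $h\mathbf e_j$ has label $1$, and each edge $[-h\mathbf e_i,h\mathbf e_j]$ meets $\mathcal M$ exactly once. The frame is as follows, where each row has its own $s,t>0$ with $s+t=h$:

$$
\begin{aligned}
p_1^+&=(-s,t,0), & t^8&=s^7(1-s),\\
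p_2^+&=(-s,0,t), & t(1+t)&=s^7(1-s),\\
p_1^-&=(s,-t,0), & t^3(1-t^5)&=s^7(1+s),\\
p_2^-&=(s,0,-t), & t(1-t)&=s^7(1+s).
\end{aligned}
$$

As $h\to0$, the first row gives $s/t\to0$ and the second gives $t/s\to0$. Thus $w_1^+\to\mathbf e_2$ and $w_2^+\to-\mathbf e_1$, and the left side of (4.1) tends to $1$. Choose $h_0\le 1/2$ so that (4.1) holds for all $h\le h_0$. For these $h$, alignment leaves $\sigma(h)$ unchanged.

In the third row,

$$\frac{t^3}{s^6}=\frac{s(1+s)}{1-t^5}\le\frac{3/4}{31/32}<1,$$

so $f(p_1^-)=s^2-t>0$. At the other three points $f$ is at least $s^2>0$. Since $f(0)=0$, Step 2 fails, and Step 3 replaces $\sigma(h)$ by $\sigma(h/2)$. Starting from $\sigma(h_0)$, this repeats forever. □

The further assumptions of [3, section 3] concern complete labeling, finite intersections and the dimension of intersections. They hold on every face of every simplex built in this run, including the opposing simplices. Indeed, $g$ has a strict constant sign on a face whose vertices share one label, so such a face misses $\mathcal M$. Any other face contains a completely labeled edge $[-h\mathbf e_i,h\mathbf e_j]$. On the relative interior of that face, $g$ takes both signs and increases strictly in the direction of this edge. Its zero set there is thus nonempty and locally a continuous graph of codimension one. For an edge it is a single point.

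## 5 Discussion

The stationarity theorem of [3] rests on two exact properties of the opposing simplex. The reflection preserves the sum of squared edge lengths, so the frames shrink. It also reverses each step direction modulo the shared face, so the limiting directions are a basis of the tangent plane together with its negative. The labels serve only to locate the frame points.

Alignment is needed to keep the shared face from becoming tangent to $\mathcal M$. The example in section 4 starts from a tangent face, and there $w_1^+\to\mathbf e_2$ while its partner $w_1^-\to\mathbf e_1$. The volume test does not detect this. Test (2.2) does, and it uses no additional values of $f$ or $\mathbf g$. The start in the example is special, and we make no claim about the volume test from a random start.

## References

[1] E. L. Allgower and P. H. Schmidt. An algorithm for piecewise-linear approximation of an implicitly defined manifold. *SIAM Journal on Numerical Analysis*, 22:322–346, 1985.

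[2] I. D. Coope and C. J. Price. Frame based methods for unconstrained optimization. *Journal of Optimization Theory and Applications*, 107:261–274, 2000.

[3] D. W. Dreisigmeyer. A simplicial continuation direct search method. Report LA-UR-07-2755, Los Alamos National Laboratory, 2007. https://optimization-online.org/2007/08/1745/.

[4] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro. Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms. arXiv:2403.05322.

[5] V. Kungurtsev, F. Rinaldi, and D. Zeffiro. Retraction based direct search methods for derivative free Riemannian optimization. arXiv:2202.11052, 2022.

[6] R. M. Lewis and V. Torczon. A globally convergent augmented Lagrangian pattern search algorithm for optimization with general constraints and simple bounds. *SIAM Journal on Optimization*, 12:1075–1089, 2002.

[7] K. I. M. McKinnon. Convergence of the Nelder–Mead simplex method to a nonstationary point. *SIAM Journal on Optimization*, 9:148–158, 1998.
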